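\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}%

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\Box$\par\medskip}

\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vzeta}{\boldsymbol{\zeta}}
\newcommand{\vpi}{\boldsymbol{\pi}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{How Many Rounds of Best Responses Are Needed\\ to Approximate a Zero-sum Game with Positive Payoffs?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the number of rounds needed to solve a zero-sum game approximately when a best response oracle may be called $Q$ times in each round. The payoffs are positive, the maximizer has $n$ pure strategies, and the oracle returns responses of the minimizer that are within a factor $\alpha\in[1,2]$ of the best. For fixed $\varepsilon>0$, any $K\ge(1+\varepsilon)\alpha$ and $n\le Q\le e^{\sqrt n}$, we show that the number of rounds a randomized algorithm needs to find strategies for both players within a factor $K$ of optimal is
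\[
\Theta\left(1+\sqrt{\frac{n}{K\ln Q}}+\frac{(\alpha-1)\,n}{K\ln Q}\right).
\]
Thus, for constant $\alpha>1$, polynomially many simultaneous calls can improve on the $O(n\ln n)$ rounds of the algorithm of Hellerstein, Lidbetter and Pirutinsky by logarithmic factors only. With an exact oracle, about $\sqrt n$ rounds are necessary and sufficient for a constant factor. The lower bound comes from a simple ambush game, and it also applies to each player separately and to estimating the value.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that Player I, the maximizer in a zero-sum game with positive payoffs, has $n$ pure strategies, while Player II has too many to list. We have an oracle which, given a mixed strategy of Player I, returns a reply of Player II whose payoff is at most $\alpha$ times that of a best response. \citet{HLP} observed that many search games have this form. They gave a multiplicative weights algorithm that finds strategies within a factor $\alpha(1+\varepsilon)$ of optimal in $O(\alpha n\ln n/\varepsilon^2)$ rounds, however large the payoffs are. Each round makes one call to the oracle.

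Their Proposition 1 shows that such an algorithm cannot stop after $o(n)$ rounds, because Player II may have to mix over $\Omega(n)$ pure strategies. That argument counts calls, and gives no reason why one call should wait for another. In the game used to prove it, every strategy of Player II can be discovered by $n$ simultaneous calls. When a call means solving a scheduling problem, and many such problems can be solved side by side, the elapsed time is governed by the number of {\em batches} of calls. We ask how small this number can be.

Suppose that $Q$ calls are allowed per round and that we want strategies within a factor $K$ of optimal. For $1\le\alpha\le2$, $K\ge(1+\varepsilon)\alpha$ and $n\le Q\le e^{\sqrt n}$, we show that the best randomized algorithm takes
\begin{equation}
\Theta\left(1+\sqrt{\frac{n}{K\ln Q}}+\frac{(\alpha-1)\,n}{K\ln Q}\right)
\label{eq:main}
\end{equation}
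rounds in the worst case, where the constants depend only on $\varepsilon$. When $K$ is constant and $Q$ is polynomial in $n$, this reads as follows.
\begin{center}
\begin{tabular}{|l|l|}
\hline
{\bf Oracle} & {\bf Rounds}\\
\hline
exact, or $\alpha-1\le\sqrt{(\ln n)/n}$ & $\Theta(\sqrt{n/\ln n})$\\
$\sqrt{(\ln n)/n}\le\alpha-1\le1$ & $\Theta((\alpha-1)n/\ln n)$\\
\hline
\end{tabular}
\end{center}
In the analysis of \citet{HLP}, an oracle with a $1\%$ error costs about $1\%$ in the quality of the strategies and in the number of rounds. With batches its effect is much larger. It raises the number of rounds from about $\sqrt n$ to about $n$, even if we would be content with strategies within a factor $100$ of optimal.

\subsection{Example: Guarding a Gate}
\label{sec:example}

We first describe informally the game behind the lower bound. An Infiltrator (Player II) must cross a border with $n$ gates, and a Guard (Player I) watches one of them. The Infiltrator has $p$ routes. Route $t$ has length $p+t$ and passes through gate $i_t$, and different routes use different gates. She pays the length of her route, plus a fine $H$ if her gate is watched. If $H$ is of order $Kp^2$, then the Guard can secure a payoff of order $Kp$ by watching one of $i_1,\ldots,i_p$ at random.

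Now suppose that these gates are random, and that routes can only be learned from the oracle. The oracle offers a short route whenever it is allowed to. To make it pass over route $t$ in favor of a route $\ell$ places further down the list, the Guard must watch gate $i_t$ with probability more than
\[
\frac{(\alpha-1)p+\ell}{H}.
\]
If this quantity is at least $6/n$, then at most a sixth of the gates can be watched so closely. A call is therefore exponentially unlikely to get past $\ell$ unknown routes, and a batch of $Q\ge n$ calls reveals only $O(\ln Q)$ new ones. The condition allows $p$ to be of order $\sqrt{n\ell/K}+(\alpha-1)n/K$, and dividing by $\ell\approx\ln Q$ gives the two main terms of~(\ref{eq:main}).

\subsection{Overview of Paper}
\label{sec:overview}

In Section~\ref{sec:lower} we prove the lower bound. Our games are equivalent to packing LPs, for which lower bounds on oracle-based methods were given by \citet{GK96} and \citet{KY15}. Those bounds concern methods that submit one price vector per iteration. If the matrix is explicit, or is accessible through matrix-vector products, then polylogarithmically many parallel steps suffice for fixed $\varepsilon$ \citep{LN93,DK26}, but this requires access to all the columns at once.

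The closest earlier work is on parallel convex optimization. Hiding a sequence of random affine functions behind increasing offsets, as we do, is the method of \citet{Nem94}; see also \citet{DG20}. Up to logarithmic factors, Nemirovski's bound is $n^{1/3}$ rounds for minimizing an $\ell_\infty$-Lipschitz function on the cube to constant accuracy, and \citet{CGJS23} showed that this exponent is correct. \citet{BJLLS19} obtained a lower bound of about $\sqrt n$ on the Euclidean ball, at an accuracy of about $n^{-1/4}$. In our construction each affine function has a single large coefficient, so that concentration inequalities are replaced by a counting argument. This yields the exponent $1/2$ for arbitrarily large constant factors, along with the dependence on $\alpha$ and $K$. Trade-offs between rounds and calls are also known for boosting, in terms of an additive advantage \citep{LWY24,dCHL24}.

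In Section~\ref{sec:upper} we show that the lower bound cannot be improved. The algorithm draws on several known ideas. Random perturbation was used for parallel optimization by \citet{DBW12}, and one batch of perturbed queries is made to serve many nearby points by \citet{BJLLS19} and \citet{CJJ23}. Our exponential noise and our ``be the leader'' inequality come from \citet{KV05}. Responding to accumulated play is a form of acceleration \citep{WA18}, and it is known that accelerated methods accumulate oracle errors \citep{DGN14}. Our potential function is a scalar variant of the barrier of \citet{BSS12}. What we add is a way of using these tools to obtain responses with no large entries, with the noise in each row matched to that row's distance from the barrier. This is what makes the two bounds agree without any logarithmic loss.

In Section~\ref{sec:app} we state some consequences for search games.

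\section{Preliminaries}
\label{sec:prelim}

Player I chooses a row $i\in[n]=\{1,\ldots,n\}$, Player II chooses a column $j$ from a finite set, and the payoff is $C(i,j)>0$. We extend $C$ bilinearly to mixed strategies and other non-negative vectors, and write $V^*$ for the value. Let
\[
\varphi(\vx)=\min_j C(\vx,j).
\]
The function $\varphi$ is concave, non-decreasing and positively homogeneous on the non-negative orthant. A mixed strategy $\vx$ of Player I is {\em $K$-optimal} if $\varphi(\vx)\ge V^*/K$. A mixed strategy $\vy$ of Player II is $K$-optimal if $\max_iC(i,\vy)\le KV^*$. We write $\|\cdot\|$ for the $\ell_1$ norm and $\circ$ for the coordinatewise product.

An {\em $\alpha$-approximate best response oracle} is a fixed measurable map $j_\alpha$ from mixed strategies of Player I to columns, with $C(\vx,j_\alpha(\vx))\le\alpha\varphi(\vx)$ for all $\vx$. An algorithm knows $n$, $\alpha$, $K$ and the names of the columns, and learns about the game through queries of two kinds. A {\em best response query} $\vx$ is answered with $j_\alpha(\vx)$ and the $n$ payoffs in that column. A {\em payoff query} $j$ is answered with the $n$ payoffs in column $j$. \citet{HLP} read payoffs one entry at a time. Our lower bound holds in their model too, and each round of our algorithm becomes a round of oracle calls followed by a round of reading entries.

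An {\em $(R,Q)$-algorithm} is a randomized algorithm that works in $R$ rounds. In each round it submits at most $Q$ queries, which may depend on the answers from earlier rounds only. The lower bound allows unlimited computation between rounds. For the upper bound we assume exact real arithmetic and exact sampling from the exponential distribution.

\section{Lower Bound}
\label{sec:lower}

Let $1\le\alpha\le2$, $K\ge1$ and $Q\ge1$. Put $\eta=\alpha-1$ and
\[
\kappa=\lceil 7K\rceil,\qquad
\ell=\lceil\log_3(10nQ)\rceil,\qquad
p=\left\lfloor\max\left\{\sqrt{\frac{n\ell}{6\kappa}},\ \frac{\eta n}{6\kappa}\right\}\right\rfloor,\qquad
H=\kappa p^2.
\]
Whichever term attains the maximum, we have
\begin{equation}
H\le n(\eta p+\ell)/6.
\label{eq:H}
\end{equation}
We will need the construction only when $p\ge2\ell$, and we assume this. Then~(\ref{eq:H}) gives $\kappa p\le n/3$.

Choose a uniformly random sequence of distinct rows $i_1,\ldots,i_{\kappa p}$. Independently, choose {\em passwords} $\omega_1,\ldots,\omega_{\kappa p}$ uniformly and independently from $[3^\ell]$. The passwords will stop an algorithm from finding routes by payoff queries. We call $(i_t,\omega_t)$ the $t$th {\em secret}.

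We define two games, each with column set $[\kappa p]\times[3^\ell]$. In the {\em short game}, the columns $(t,\omega_t)$ with $t\le p$ are {\em open}. In the {\em long game}, the columns $(t,\omega_t)$ with $t\le\kappa p$ are open. All other columns are {\em closed}. A closed column has payoff $2p+H$ in every row, and an open column has payoffs
\[
C(i,(t,\omega_t))=\begin{cases}p+\min\{t,p\}+H&\text{if }i=i_t,\\ p+\min\{t,p\}&\text{otherwise.}\end{cases}
\]
All payoffs are integers between $1$ and $n^2$.

For $t\le p$, let $c_t(\vx)=p+t+Hx_{i_t}$ be the payoff of the $t$th open column against a mixed strategy $\vx$. For $u\in[p]$, we say that $\vx$ is {\em settled at $u$} if
\[
\min_{t\le u}c_t(\vx)\le\alpha(p+u).
\]
In both games the oracle answers $\vx$ as follows, breaking ties in favor of the first column.
\begin{enumerate}
\item If $\vx$ is settled at some $u\in[p]$, take the least such $u$ and return the column $(t,\omega_t)$ that minimizes $c_t(\vx)$ over $t\le u$.
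\item Otherwise, return an exact best response.
\end{enumerate}
Whether $\vx$ is settled at $u$ depends only on the first $u$ secrets. If it is, then the answer also depends only on those secrets, and is the same in the two games.

\begin{lemma}
\label{lem:values}
The oracle is $\alpha$-approximate in both games. The short game has value at least $7Kp$ and the long game has value at most $3p$.
\end{lemma}

\begin{proof}
In Step 1, the returned column is the best of the first $u$ open columns and has payoff at most $\alpha(p+u)$. Every other column has payoff at least $p+u$ in every row. This proves the first claim.

Let $\vx^*$ be the uniform distribution on $i_1,\ldots,i_p$. In either game,
\begin{equation}
C(\vx^*,j)\ge H/p\ge7Kp\quad\text{if $j$ is closed or is one of the first $p$ open columns.}
\label{eq:xstar}
\end{equation}
This covers all columns of the short game. In the long game, the uniform distribution on the open columns holds every row to at most $2p+H/(\kappa p)=3p$.
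\end{proof}

\begin{lemma}
\label{lem:hide}
Let $0\le u\le p-2\ell$, and let $\vx$ be a mixed strategy that is determined by the first $u$ secrets. Then $\vx$ is settled at $u+2\ell$ with probability at least $1-3^{-\ell}$.
\end{lemma}

\begin{proof}
Condition on the first $u$ secrets. Call a row $i$ {\em heavy} if $x_i>6/n$, so that fewer than $n/6$ rows are heavy. If $\vx$ is not settled at $u+2\ell$, then for each $t$ with $u<t\le u+\ell$,
\[
Hx_{i_t}>\alpha(p+u+2\ell)-(p+t)\ge\eta p+\ell,
\]
and $i_t$ is heavy by~(\ref{eq:H}). Given the earlier secrets, $i_t$ is uniform on a set of at least $n/2$ rows, so it is heavy with probability at most $1/3$. All $\ell$ of these rows are therefore heavy with probability at most $3^{-\ell}$.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $1\le\alpha\le2$, $K\ge1$, $Q\ge1$ and $\ell=\lceil\log_3(10nQ)\rceil$. Fix one of the following tasks:
\begin{enumerate}
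\item[(i)] finding a $K$-optimal strategy for Player I;
\item[(ii)] finding a $K$-optimal strategy for Player II;
\item[(iii)] finding a number between $V^*$ and $KV^*$.
\end{enumerate}
Suppose an $(R,Q)$-algorithm performs this task with probability at least $2/3$, for every game with $n$ rows and payoffs in $\{1,\ldots,n^2\}$ and every $\alpha$-approximate best response oracle. Then, provided the right-hand side is at least $1$,
\[
R+1>\max\left\{\sqrt{\frac{n}{192K\ell}},\ \frac{(\alpha-1)n}{96K\ell}\right\}.
\]
\end{theorem}

(When the right-hand side is less than $1$ the inequality is trivially true.)

\begin{proof}
Since $\kappa\le8K$, it is enough to show that $2\ell(R+1)\ge p+1$. Suppose instead that $2\ell(R+1)\le p$. Then $p\ge2\ell$, so the two random games are defined.

Fix the random choices of the algorithm and let $u_r=2\ell r$. We define a {\em simulated run}, in which the queries of round $r$ are answered as follows. A best response query that is settled at $u_r$ receives its true answer, and any other receives the column $(1,\omega_1)$. A payoff query $(t,\omega)$ receives its true answer if $t\le u_r$, and the payoffs of a closed column otherwise.

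The simulated run is the same for the two games. By induction on $r$, its queries in round $r$ are determined by the first $u_{r-1}$ secrets, and their answers by the first $u_r$ secrets. By Lemma~\ref{lem:hide}, a best response query of round $r$ fails to be settled at $u_r$ with probability at most $3^{-\ell}$. A payoff query $(t,\omega)$ can be answered wrongly only if $t>u_r$ and $\omega=\omega_t$, which also has probability at most $3^{-\ell}$. So, except with probability at most $RQ\,3^{-\ell}$, the true runs on both games coincide with the simulated run. We note that $R+2\le p\le n$, and hence
\begin{equation}
(RQ+2)3^{-\ell}\le nQ\,3^{-\ell}\le1/10.
\label{eq:union}
\end{equation}
The output of the simulated run is determined by the first $u_R\le p-2\ell$ secrets. All the estimates below hold for every fixed choice of the algorithm's randomness, and so also on average.

For (i), let $\hat\vx$ be the simulated output. By Lemma~\ref{lem:hide}, except with probability at most $3^{-\ell}$, it is settled at $u_R+2\ell\le p$. In the short game we then have $\varphi(\hat\vx)\le2\alpha p\le4p<V^*/K$, by Lemma~\ref{lem:values}. By~(\ref{eq:union}), the algorithm succeeds on the random short game with probability at most $1/10$, a contradiction.

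For (ii), let $\hat\vy$ be the simulated output. It is independent of the passwords $\omega_t$ with $t>p$, so the expected total weight it gives to the columns $(t,\omega_t)$ with $t>p$ is at most $3^{-\ell}$. By Markov's inequality, this weight is at most $1/2$ except with probability at most $2\cdot3^{-\ell}$. In the long game,~(\ref{eq:xstar}) then gives $C(\vx^*,\hat\vy)\ge7Kp/2>KV^*$. Again the algorithm succeeds with probability at most $1/10$.

For (iii), no number is a correct output for both games, by Lemma~\ref{lem:values}. So the two true runs are both correct with probability at most $1/10$. But each is correct with probability at least $2/3$, so both are correct with probability at least $1/3$.
\end{proof}

The games have at most $10n^2Q$ columns. So when $Q$ is polynomial in $n$, the lower bound already holds for matrices of polynomial size.

\section{A Matching Algorithm}
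\label{sec:upper}

Fix $0<\varepsilon\le1$. In this section $n$ is sufficiently large in terms of $\varepsilon$, and constants hidden by $O(\cdot)$ depend only on $\varepsilon$. Let $\alpha\ge1$ and $K\ge(1+\varepsilon)\alpha$. The size of a batch is controlled by a parameter $L$ with $1\le L\le\sqrt n$. Put
\[
\gamma=\varepsilon/100,\qquad\rho=K/\alpha\ge1+100\gamma,\qquad\beta=1-1/\alpha.
\]

The main part of the algorithm tests a guess $v>0$ for the value. It looks for one of two objects:
\begin{itemize}
\item a {\em lower certificate} for $v$, which is a mixed strategy $\vx$ with $\varphi(\vx)\ge v/\alpha$;
\item an {\em upper certificate} for $v$, which is a mixed strategy $\vy$ with $\max_iC(i,\vy)\le\rho v/(1+\gamma)$.
\end{itemize}
We set out the test, show that each of its iterations needs only one round, and then prove that it is likely to find a certificate. The tests for different guesses are combined in the proof of Theorem~\ref{thm:upper}.

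Dividing the payoffs by $v$, we may assume $v=1$. For a non-zero vector $\vq\ge0$, let $\va(\vq)$ be the payoff vector of the column that the oracle returns for $\vq/\|\vq\|$, with one exception. If that column has payoff more than $1$ against $\vq/\|\vq\|$, we let $\va(\vq)$ be the all-ones vector. In this exceptional case $\vq/\|\vq\|$ is a lower certificate. The function $\psi(\vq)=\min\{\varphi(\vq),\|\vq\|\}$ is non-negative, concave and non-decreasing on the orthant, and in either case
\begin{align}
\vq\cdot\va(\vq)&\le\|\vq\|,\label{eq:A}\\
\vq\cdot\va(\vq)&\le\alpha\psi(\vq),\label{eq:B}\\
\vq'\cdot\va(\vq)&\ge\psi(\vq')\quad\text{for all }\vq'\ge0.\label{eq:C}
\end{align}

The idea of the test is as follows. Each row has a {\em slack} $d_i$, which shrinks when the responses have large payoffs in that row, and Player I plays a strategy $\vz$ that favors rows of small slack. Few iterations are needed if the responses have no large entries. To discourage such entries we add to $\vz$ a {\em penalty} $\vh$, which is tuned by multiplicative weights. The tuning is sequential, but it can be done with one batch of queries if the penalty is hidden inside random noise. The noise in turn must be small compared to the whole query. We therefore enlarge the query by adding the {\em history} $\vu$ of up to $k$ iterations, which lets the noise and the penalty be $k$ times larger. The error of the oracle also grows $k$ times, and this limits $k$.

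The parameters are
\[
k=\max\left\{1,\left\lfloor\min\left\{\sqrt{\frac{n}{\rho L}},\frac{\gamma}{\beta}\right\}\right\rfloor\right\},\qquad
T=k\left\lceil\frac{9n}{\gamma^5\rho k^2L}\right\rceil,\qquad
M=\left\lceil\frac{kL\ln n}{\gamma^4}\right\rceil,\qquad
\sigma=\frac{\gamma^2k}{3n},
\]
where $\gamma/\beta=\infty$ if $\beta=0$. They satisfy
\begin{equation}
\beta(k-1)\le\gamma,\qquad kL\le\sqrt{nL}\le n^{3/4},\qquad T\ge k,\qquad\rho T\ge\frac{9n}{\gamma^5kL}.
\label{eq:param}
\end{equation}
The iterations $t=1,\ldots,T$ are divided into {\em phases} of $k$ consecutive iterations. Start with $\Delta=0$ and with $d_i=1$ and $s_i=\sigma$ for all $i$. Each iteration consists of the following steps.

\begin{enumerate}
\item If the iteration is the first of its phase, set $\vu=0$. For each $i$, set $z_i=d_i^{-5}/\sum_{i'}d_{i'}^{-5}$ and replace $s_i$ by $\max\{s_i,\sigma/d_i\}$.
\item For $m=1,\ldots,M$, let $\vpi_m$ be the probability vector with $\pi_{m,i}$ proportional to
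\[
\prod_{m'<m}\left(1+\frac{s_ia_{m',i}}{3k}\right).
\]
Draw a vector $\vxi_m$ of $n$ independent exponential variables of mean $1$, and set
\[
\vh_m=L\,\vs\circ\vpi_m,\qquad\vq_m=\vu+\vz+\vh_m+\vs+\vs\circ\vxi_m,\qquad\va_m=\va(\vq_m).
\]
\item Set $\vb=\frac1M\sum_m\va_m$, and add $\vz+\frac1M\sum_m\vh_m$ to $\vu$.
\item Set $\vw=\vb/(\gamma\rho T)$ and $\delta=(1+7\gamma)\,\vz\cdot\vw$. The iteration is {\em accepted} if
\begin{equation}
\Delta+\delta\le2/\gamma\qquad\text{and}\qquad\max\{w_i,\delta\}\le\gamma d_i\ \text{ for all }i.
\label{eq:accept}
\end{equation}
If it is accepted, add $\delta$ to $\Delta$ and replace each $d_i$ by $d_i+\delta-w_i$.
\end{enumerate}

If the exceptional case arises at any query, the test returns the resulting lower certificate. Otherwise each $\vb$ is an average of columns of the game. The average of $\vb$ over the accepted iterations is then the payoff vector of a mixed strategy of Player II, which the test returns if it is an upper certificate.

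As written, Step 2 makes $M$ queries one after another. The first lemma replaces them by a single batch. Let $N=\lceil e^L\ln(nTM)\rceil$.

\begin{lemma}
\label{lem:batch}
The test can be simulated in $T$ rounds of $MN$ best response queries each. The simulation fails with probability at most $1/n$.
\end{lemma}

\begin{proof}
After Step 1, draw independent vectors $\vzeta_{m,r}$, for $m\le M$ and $r\le N$, each with independent exponential coordinates of mean $1$. Query all the points $\vu+\vz+\vs+\vs\circ\vzeta_{m,r}$ at once. Then, for $m=1,\ldots,M$ in turn, compute $\vpi_m$, find the least $r$ with $\vzeta_{m,r}\ge L\vpi_m$ in every coordinate, and set $\vxi_m=\vzeta_{m,r}-L\vpi_m$. The point $\vq_m$ is then one of those already queried.

For the analysis, extend each sequence $\vzeta_{m,1},\vzeta_{m,2},\ldots$ indefinitely. This sequence is independent of $\vpi_m$ and of everything computed before it. Each term qualifies with probability $\prod_ie^{-L\pi_{m,i}}=e^{-L}$. Since the exponential distribution is memoryless, $\vxi_m$ has independent exponential coordinates of mean $1$, conditionally on the past. So the extended process has exactly the distribution of the test. The simulation follows it unless some least index exceeds $N$, which has probability at most $TM(1-e^{-L})^N\le1/n$.
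\end{proof}

From now on we analyze the test as originally written. The next lemma holds for every outcome of the random choices.

\begin{lemma}
\label{lem:inv}
Throughout the test, $d_i\ge n^{-1/4}$ and $s_i\le\gamma^2kn^{-3/4}$ for all $i$. In every execution of Step 2,
\[
\|\vs\|\le\gamma k\qquad\text{and}\qquad\|\vu+\vz+\vh_m\|\le(1+\gamma)k.
\]
\end{lemma}

\begin{proof}
The slacks stay positive by~(\ref{eq:accept}). We claim that $\Phi=\sum_id_i^{-4}$, which starts at $n$, never increases. In an accepted iteration, $d_i$ is multiplied by $1-\tau_i$, where $\tau_i=(w_i-\delta)/d_i$. By~(\ref{eq:accept}), $|\tau_i|\le\gamma$ and $\tau_i^2\le\gamma(w_i+\delta)/d_i$. Taylor's theorem gives $(1-\tau)^{-4}\le1+4\tau+12\tau^2$ for $|\tau|\le1/100$. So the change in $\Phi$ is at most
\[
\sum_id_i^{-5}\bigl(4(w_i-\delta)+12\gamma(w_i+\delta)\bigr)
=4\Bigl(\sum_id_i^{-5}\Bigr)\bigl((1+3\gamma)\,\vz\cdot\vw-(1-3\gamma)\delta\bigr).
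\]
This is at most $0$ because $(1-3\gamma)(1+7\gamma)\ge1+3\gamma$, which proves the claim.

From $\Phi\le n$ we get $d_i\ge n^{-1/4}$, and hence $s_i\le\sigma n^{1/4}\le\gamma^2kn^{-3/4}$. By the power mean inequality we also get $\sum_id_i^{-1}\le n$ and $\sum_id_i^{-2}\le n$.

In Step 2, $s_i/\sigma$ is the largest value that $1/d_i$ has taken so far. This is at most the current value of $1/d_i$ plus the sum of all its past decreases. An accepted iteration decreases $1/d_i$ by at most $1/d_i-1/(d_i+\delta)\le\delta/d_i^2$. Summing over the rows and the accepted iterations,
\[
\|\vs\|\le\sigma(n+n\Delta)\le3\sigma n/\gamma=\gamma k.
\]
Finally, $\|\vh_m\|\le L\max_is_i\le\gamma$ by~(\ref{eq:param}). So $\|\vz+\vh_m\|\le1+\gamma$, and each of the at most $k-1$ earlier iterations of the phase has added at most $1+\gamma$ to $\|\vu\|$.
\end{proof}

We now attach a subscript $t$ to the vectors used in Step 2 of iteration $t$. Define the {\em gains}
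\[
g_{t,m}=(\vz_t+\vh_{t,m})\cdot\va_{t,m}\qquad\text{and}\qquad g_t=\frac1M\sum_mg_{t,m}.
\]
The vector $\vz_t+\vh_{t,m}$ may be only a small part of the query, so a single gain may be of order $k$. We show that the average gain is nevertheless not much more than $1$.

\begin{lemma}
\label{lem:gain}
Except with probability at most $2\gamma^2/\ln n+TM\exp(-n^{3/4})$,
\begin{equation}
\frac1T\sum_tg_t\le1+6\gamma\qquad\text{and}\qquad\|\vq_{t,m}\|\le3k\ \text{ for all }t,m.
\label{eq:good}
\end{equation}
\end{lemma}

\begin{proof}
For fixed vectors $\vu,\vs\ge0$, let $F(\vu,\vs)=\E\,\psi(\vu+\vs+\vs\circ\vxi)$, where $\vxi$ has independent exponential coordinates of mean $1$. Then $F$ is non-negative, concave in $\vu$ and non-decreasing in $\vs$.

Let $P_{t,m}$ and $G_{t,m}$ be the conditional expectations of $\vq_{t,m}\cdot\va_{t,m}$ and $g_{t,m}$, given everything before $\vxi_{t,m}$ is drawn. Then
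\begin{align*}
P_{t,m}&\le(1+\gamma)k+2\|\vs_t\|\le(1+3\gamma)k&&\text{(by~(\ref{eq:A}) and Lemma~\ref{lem:inv}),}\\
P_{t,m}&\le\alpha F(\vu_t+\vz_t+\vh_{t,m},\vs_t)&&\text{(by~(\ref{eq:B})),}\\
G_{t,m}&\le P_{t,m}-F(\vu_t,\vs_t)&&\text{(by~(\ref{eq:C}), with $\vq'=\vu_t+\vs_t+\vs_t\circ\vxi_{t,m}$).}
\end{align*}
Let $P_t$ and $G_t$ be the averages over $m$. If $t$ and $t+1$ lie in the same phase, then $\vu_{t+1}$ is the average of the vectors $\vu_t+\vz_t+\vh_{t,m}$, and $\vs_{t+1}\ge\vs_t$. The second inequality, with concavity and monotonicity, therefore gives $P_t\le\alpha F(\vu_{t+1},\vs_{t+1})$. The third then gives
\[
G_{t+1}\le P_{t+1}-P_t/\alpha.
\]
For the first iteration of a phase we simply use $G_t\le P_t$. Numbering the iterations of a phase from $1$ to $k$, and using~(\ref{eq:param}), we obtain
\[
\sum_{t=1}^kG_t\le P_k+\beta\sum_{t=1}^{k-1}P_t\le(1+\gamma)(1+3\gamma)k\le(1+5\gamma)k.
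\]
So, for every outcome, the average of all $TM$ numbers $G_{t,m}$ is at most $1+5\gamma$.

The variables $g_{t,m}-G_{t,m}$ are martingale differences. By~(\ref{eq:A}) we have $0\le g_{t,m}\le\|\vq_{t,m}\|$, and the conditional second moment of $\|\vq_{t,m}\|$ is at most $(1+3\gamma)^2k^2+\sum_is_{t,i}^2\le2k^2$. By Chebyshev's inequality, the average of the differences exceeds $\gamma$ with probability at most
\[
\frac{2k^2}{\gamma^2TM}\le\frac{2\gamma^2}{\ln n},
\]
since $T\ge k$ and $M\ge k\ln n/\gamma^4$. This deals with the first part of~(\ref{eq:good}).

For the second part, Lemma~\ref{lem:inv} shows that $\|\vq_{t,m}\|\le3k$ unless $\vs_t\cdot\vxi_{t,m}>k$. Let $\theta=2n^{3/4}/k$, so that $\theta s_{t,i}\le1/2$. Conditionally on the past,
\[
\E\exp(\theta\,\vs_t\cdot\vxi_{t,m})=\prod_i\frac1{1-\theta s_{t,i}}\le\exp(2\theta\|\vs_t\|)\le\exp(\theta k/2).
\]
By Markov's inequality, $\vs_t\cdot\vxi_{t,m}>k$ with probability at most $\exp(-\theta k/2)=\exp(-n^{3/4})$. A union bound completes the proof.
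\end{proof}

\begin{lemma}
\label{lem:cert}
If~(\ref{eq:good}) holds, then the test returns a certificate.
\end{lemma}

\begin{proof}
We first show that in every iteration $t$,
\begin{equation}
Ls_ib_i\le2g_t+1\quad\text{for all }i.
\label{eq:width}
\end{equation}
Let $W_m=\sum_i\prod_{m'\le m}(1+s_ia_{m',i}/(3k))$. Then $W_0=n$ and $W_m=W_{m-1}(1+\vh_m\cdot\va_m/(3kL))$, so
\[
\ln W_M\le\ln n+\frac{Mg_t}{3kL}.
\]
Since $\vq_m\ge\vs$, we have $s_ia_{m,i}\le\vq_m\cdot\va_m\le3k$ by~(\ref{eq:A}) and~(\ref{eq:good}). As $1+\tau\ge e^{\tau/2}$ on $[0,1]$, the $i$th term of $W_M$ gives $\ln W_M\ge Ms_ib_i/(6k)$. The two bounds yield $Ls_ib_i\le2g_t+6kL(\ln n)/M$, which implies~(\ref{eq:width}).

Next we show that every iteration with $g_t\le1/\gamma$ is accepted. We always have $\vz\cdot\vb\le g_t$. So the sum of $\delta$ over all iterations, accepted or not, is at most
\begin{equation}
\frac{(1+7\gamma)(1+6\gamma)}{\gamma\rho}\le\frac{1+14\gamma}{\gamma\rho}\le\frac2\gamma,
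\label{eq:Delta}
\end{equation}
and the first condition in~(\ref{eq:accept}) never fails. If $g_t\le1/\gamma$, then~(\ref{eq:width}) and $s_i\ge\sigma/d_i$ give $b_i\le3d_i/(\gamma L\sigma)=9nd_i/(\gamma^3kL)$. By~(\ref{eq:param}) and Lemma~\ref{lem:inv},
\[
w_i\le\frac{9n\,d_i}{\gamma^4kL\,\rho T}\le\gamma d_i
\qquad\text{and}\qquad
\delta\le\frac2{\gamma^2\rho T}\le\frac{\gamma kL}n\le\gamma n^{-1/4}\le\gamma d_i,
\]
as required.

By~(\ref{eq:good}), at most $2\gamma T$ iterations have $g_t>1/\gamma$, so at least $(1-2\gamma)T$ are accepted. The final slack $d_i$ is positive, so the sum of $w_i$ over the accepted iterations is less than $1+\Delta$. By~(\ref{eq:Delta}), the average of $b_i$ over these iterations is at most
\[
\frac{\gamma\rho(1+\Delta)}{1-2\gamma}\le\frac{\gamma\rho+1+14\gamma}{1-2\gamma}\le\frac{(1-42\gamma)\rho}{1-2\gamma}\le\frac\rho{1+\gamma}.
\]
The middle inequality uses $1+14\gamma\le(1-43\gamma)(1+100\gamma)\le(1-43\gamma)\rho$, which holds as $\gamma\le1/100$. So if the test has not found a lower certificate, it returns an upper one.
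\end{proof}

\begin{theorem}
\label{thm:upper}
Fix $0<\varepsilon\le1$ and let $n$ be sufficiently large in terms of $\varepsilon$. Let $\alpha\ge1$, $K\ge(1+\varepsilon)\alpha$ and $1\le L\le\sqrt n$. There is a randomized algorithm which, given an $\alpha$-approximate best response oracle for a game with $n$ rows and positive payoffs, finds $K$-optimal strategies for both players with probability at least $9/10$. It uses
\[
O\left(1+\sqrt{\frac{\alpha n}{KL}}+\frac{(\alpha-1)n}{KL}\right)
\]
rounds, with $O(e^L\sqrt{nL}\,\ln^3n)$ queries in each round and $O(e^Ln\ln^3n)$ queries in total.
\end{theorem}

\begin{proof}
In the first round, query the uniform strategy, and let $U$ be the largest entry of the returned column. Let $J=\lceil\ln n/\ln(1+\gamma)\rceil$ and $v_j=U(1+\gamma)^{-j}$ for $j=0,\ldots,J$. The returned column is an upper certificate for $v_0$. Its payoff against the uniform strategy is at least $U/n\ge v_J$, so the uniform strategy is a lower certificate for $v_J$.

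Run the tests for $v_1,\ldots,v_{J-1}$ side by side. There are at most $(2/\gamma)\ln n$ of them. Since $TM$ is polynomial in $n$, Lemmas~\ref{lem:batch},~\ref{lem:gain} and~\ref{lem:cert} show that for large $n$ each test fails to give a certificate with probability at most $3\gamma^2/\ln n$. So all of them succeed with probability at least $1-6\gamma>9/10$.

In that case there is some $j$ for which we hold an upper certificate $\hat\vy$ for $v_j$ and a lower certificate $\hat\vx$ for $v_{j+1}$. Then
\[
V^*\le\max_iC(i,\hat\vy)\le\rho v_{j+1}\le K\varphi(\hat\vx)\le KV^*,
\]
so both strategies are $K$-optimal.

The number of rounds is $T+1\le1+k+9n/(\gamma^5\rho kL)$. The definition of $k$ gives
\[
k\le1+\sqrt{\frac n{\rho L}}\qquad\text{and}\qquad\frac n{\rho kL}\le2\sqrt{\frac n{\rho L}}+\frac{2\beta n}{\gamma\rho L}.
\]
As $1/\rho=\alpha/K$ and $\beta/\rho=(\alpha-1)/K$, the bound on the rounds follows. Each round has at most $JMN=O(e^LkL\ln^3n)$ queries. The remaining bounds follow from $kL\le\sqrt{nL}$ and $TkL\le k^2L+9n/\gamma^5=O(n)$.
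\end{proof}

The algorithm performs $O(n)$ arithmetic operations per query. With an exact oracle and $L=1$, it finds $(1+\varepsilon)$-optimal strategies in $O(\sqrt n)$ rounds and $O(n\ln^3n)$ calls. So the square root saving in rounds over \citet{HLP} costs only a factor $O(\ln^2n)$ in the bound on the number of calls. Taking $L$ as large as the batch size allows, we obtain our main result.

\begin{theorem}
\label{thm:main}
Fix $0<\varepsilon\le1$ and let $n$ be sufficiently large in terms of $\varepsilon$. Let $1\le\alpha\le2$, $K\ge(1+\varepsilon)\alpha$ and $n\le Q\le e^{\sqrt n}$. Let $R^*$ be the least $R$ for which some $(R,Q)$-algorithm finds $K$-optimal strategies for both players with probability at least $2/3$, for every game with $n$ rows and positive payoffs and every $\alpha$-approximate best response oracle. Then
\[
R^*=\Theta\left(1+\sqrt{\frac{n}{K\ln Q}}+\frac{(\alpha-1)\,n}{K\ln Q}\right),
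\]
with constants depending only on $\varepsilon$.
\end{theorem}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} with $L=(\ln Q)/3$. Each round has $O(Q^{5/6}\ln^4Q)$ queries, which is at most $Q$ for large $n$.

For the lower bound, we first note that $R^*\ge1$. Indeed, take a game with two constant columns, with payoffs $1$ and $4K$. A $K$-optimal strategy of Player II gives weight more than $1/2$ to the cheaper column, and with no queries an algorithm cannot do this with probability $2/3$ for both orders of the columns. So $2R^*\ge R^*+1$, and the bound follows from Theorem~\ref{thm:lower}, since $\ell=O(\ln Q)$ when $Q\ge n$.
\end{proof}

A $2$-approximate oracle is also $\alpha$-approximate for every $\alpha>2$. So for any constant $\alpha>2$, under the other hypotheses of Theorem~\ref{thm:main}, the same proof gives $R^*=\Theta(1+n/(K\ln Q))$.

\section{Applications to Search Games}
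\label{sec:app}

When every payoff is within a constant factor of the value, the algorithm of \citet{FS99} already needs only $O(\ln n)$ rounds for fixed $\varepsilon$. Our algorithm is therefore of interest for the {\em regret} games of \citet{HLP}, in which the cost of finding the Hider is divided by the cost of going to him directly. In these games a poor search can be worse than the value by an arbitrary factor. The Hider is Player I and has $n$ locations, and we assume that all costs are positive.

\subsection{Expanding Search Ratio}

In the game EXPr of \citet{ADL16}, the Searcher grows a tree from the root of a graph, and the payoff is the time taken to reach the Hider's vertex divided by its distance from the root. \citet{HLP} show that when the graph is a tree, there is an exact best response oracle. By Theorem~\ref{thm:main}, for fixed $\varepsilon$, a randomized algorithm finds $(1+\varepsilon)$-optimal strategies on a tree in $O(\sqrt{n/\ln n})$ rounds of $n$ calls to this oracle.

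\subsection{Submodular Search with Regret}

When the cost of searching a set of locations is non-decreasing and submodular, \citet{FLV19} give a $2$-approximate best response oracle, and \citet{HLP} show that it carries over to the regret version of the game. Theorem~\ref{thm:main} gives $2(1+\varepsilon)$-optimal strategies in $O(n/\ln n)$ rounds of $n$ calls. Theorem~\ref{thm:lower} is not a lower bound for this particular game. It does show that an algorithm taking $o(n/\ln n)$ rounds of polynomially many calls would have to use more than the positivity of the payoffs and the guarantee of the oracle.

\section{Conclusion}
\label{sec:conclusion}

For games with positive payoffs, we have found up to a constant factor how the number of rounds depends on the number of rows, the size of a batch, the accuracy of the oracle and the quality of the strategies, in the range of Theorem~\ref{thm:main}. We have not determined the dependence on $\varepsilon$: the constant in our upper bound on the rounds is $O(\varepsilon^{-6})$, while the lower bound does not grow as $\varepsilon$ tends to $0$. Our algorithm is randomized, and we make no claim that a deterministic one can match it. We have also not treated games in which the oracle belongs to the maximizer, such as the hide-seek and pursuit-evasion game of \citet{HLP}.

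\begin{thebibliography}{99}

\bibitem[Angelopoulos et~al.(2016)]{ADL16}
Angelopoulos S, D\"urr C, Lidbetter T (2016) The expanding search ratio of a graph. arXiv:1602.06258.

\bibitem[Batson et~al.(2012)]{BSS12}
Batson J, Spielman DA, Srivastava N (2012) Twice-Ramanujan sparsifiers. {\em SIAM J. Comput.} 41(6).

\bibitem[Bubeck et~al.(2019)]{BJLLS19}
Bubeck S, Jiang Q, Lee YT, Li Y, Sidford A (2019) Complexity of highly parallel non-smooth convex optimization. arXiv:1906.10655.

\bibitem[Carmon et~al.(2023)]{CJJ23}
Carmon Y, Jambulapati A, Jin Y, Lee YT, Liu D, Sidford A, Tian K (2023) ReSQueing parallel and private stochastic convex optimization. {\em Proc. FOCS}.

\bibitem[Chakrabarty et~al.(2023)]{CGJS23}
Chakrabarty D, Graur A, Jiang H, Sidford A (2023) Parallel submodular function minimization. arXiv:2309.04643.

\bibitem[da~Cunha et~al.(2024)]{dCHL24}
da Cunha A, H{\o}gsgaard MM, Larsen KG (2024) Optimal parallelization of boosting. {\em Proc. NeurIPS}.

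\bibitem[Devolder et~al.(2014)]{DGN14}
Devolder O, Glineur F, Nesterov Y (2014) First-order methods of smooth convex optimization with inexact oracle. {\em Math. Program.} 146.

\bibitem[Diakonikolas and Guzm\'an(2020)]{DG20}
Diakonikolas J, Guzm\'an C (2020) Lower bounds for parallel and randomized convex optimization. {\em J. Mach. Learn. Res.} 21. arXiv:1811.01903.

\bibitem[Diakonikolas and Kornowski(2026)]{DK26}
Diakonikolas J, Kornowski G (2026) Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805.

\bibitem[Duchi et~al.(2012)]{DBW12}
Duchi JC, Bartlett PL, Wainwright MJ (2012) Randomized smoothing for stochastic optimization. {\em SIAM J. Optim.} 22(2).

\bibitem[Fokkink et~al.(2019)]{FLV19}
Fokkink R, Lidbetter T, V\'egh LA (2019) On submodular search and machine scheduling. {\em Math. Oper. Res.} 44(4). arXiv:1607.07598.

\bibitem[Freund and Schapire(1999)]{FS99}
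Freund Y, Schapire RE (1999) Adaptive game playing using multiplicative weights. {\em Games Econom. Behav.} 29.

\bibitem[Grigoriadis and Khachiyan(1996)]{GK96}
Grigoriadis MD, Khachiyan LG (1996) Coordination complexity of parallel price-directive decomposition. {\em Math. Oper. Res.} 21(2).

\bibitem[Hellerstein et~al.(2017)]{HLP}
Hellerstein L, Lidbetter T, Pirutinsky D (2017) Solving zero-sum games using best response oracles with applications to search games. arXiv:1704.02657.

\bibitem[Kalai and Vempala(2005)]{KV05}
Kalai A, Vempala S (2005) Efficient algorithms for online decision problems. {\em J. Comput. System Sci.} 71(3).

\bibitem[Klein and Young(2015)]{KY15}
Klein P, Young NE (2015) On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms. {\em SIAM J. Comput.} 44(4).

\bibitem[Luby and Nisan(1993)]{LN93}
Luby M, Nisan N (1993) A parallel approximation algorithm for positive linear programming. {\em Proc. STOC}.

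\bibitem[Lyu et~al.(2024)]{LWY24}
Lyu X, Wu H, Yang J (2024) The cost of parallelizing boosting. {\em Proc. SODA}.

\bibitem[Nemirovski(1994)]{Nem94}
Nemirovski A (1994) On parallel complexity of nonsmooth convex optimization. {\em J. Complexity} 10(4).

\bibitem[Wang and Abernethy(2018)]{WA18}
Wang J-K, Abernethy J (2018) Acceleration through optimistic no-regret dynamics. {\em Proc. NeurIPS}.

\end{thebibliography}

\end{document}
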